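\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Backpropagation Is Optimal for Exact SGD on Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a network with one hidden layer, preprocessing and structure in the inputs can make an iteration of stochastic gradient descent (SGD) cheaper than reading the weights. We prove that this stops at the second hidden layer. Consider a network with $L\ge2$ hidden layers of width $m$ and an activation such as tanh, sigmoid, softplus, GELU or SiLU. Computing even one prediction exactly after $T$ steps of SGD takes $\Omega(TLm^2)$ real operations. This matches backpropagation for constant batch size and input dimension at most $m$. The bound uses no complexity conjecture. It holds for almost every initialization and every data set with no two inputs parallel or orthogonal, Kronecker-structured or not. The algorithm may know all batches in advance, preprocess the data for free, and evaluate arbitrary smooth functions of two variables at unit cost. For ReLU networks with two hidden layers and logistic loss, we prove a worst-case bound of $\Omega(Tm^2/\log m)$. By contrast, with one hidden layer and input dimension $m$, amortized time $O(m^{1.372})$ per step suffices on all data.
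\end{abstract}

\section{Introduction}

The time needed to train a neural network is the number of iterations times the cost of each. Backpropagation pays for every weight in every iteration, and a line of work asks whether this is necessary.

For one hidden layer it is not. Song, Yang and Zhang~\cite{syz21} and Alman et al.~\cite{als23} find the firing neurons with data structures, and obtain iterations sublinear in the width $m$. Song and Yue~\cite{sy23} study inputs that are Kronecker products, and obtain SGD iterations whose cost does not depend on the input dimension $d$. These algorithms work in real arithmetic and reproduce the predictions of gradient descent or SGD exactly.

Deep networks contain $m\times m$ weight matrices. Song, Zhang and Zhang~\cite{szz24} ask whether an iteration can then be truly subquadratic in $m$, and achieve this when only the last hidden layer is trained. This leaves the following question.

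\begin{center}
\emph{When all layers of a deep network are trained, can preprocessing, data structures or structure in the inputs make an SGD iteration asymptotically cheaper than backpropagation?}
\end{center}

Counting inputs does not answer it. An algorithm must read the weights once, but this gives $\Omega(m^2)$ in total rather than per iteration. A negative answer needs a lower bound that grows linearly in the number of steps while the input size stays fixed.

\paragraph{Our Results}
We prove such a bound for exact algorithms.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:machine}]\label{thm:main_inf}
Take a network with $L\ge2$ hidden layers of width $m$, and an analytic activation whose derivative is not algebraic. Fix any data set with no two inputs parallel or orthogonal, and any sequence of batches of size at most $m/4$. For almost every initialization, computing a prediction after $T$ steps of SGD takes $\Omega(TLm^2)$ real operations. A machine whose fast memory holds at most $m(m-2)/8$ numbers also needs $\Omega(TLm^2)$ loads, however much it computes.
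\end{theorem}

Suppose $d\le m$. Then the bound is tight up to a constant for constant batch size. By rectangular matrix multiplication~\cite{lg12}, it is tight up to $m^{o(1)}$ for batch size at most $m^{0.3}$. The lower bound also covers full-batch gradient descent on $n\le m/4$ samples, and hence the usual over-parameterized regime.

For ReLU, a transcendental loss can replace the transcendental activation.

\begin{theorem}[Informal version of Theorem~\ref{thm:relu}]
For a ReLU network with two hidden layers of width $m$, logistic loss and uniformly sampled examples, computing a prediction after $T$ steps takes $\Omega(Tm^2/\log m)$ real operations in the worst case.
\end{theorem}

The second hidden layer is needed, as a known blocking idea shows.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]
With one hidden layer, any activation, any data and $d\le m$, exact single-sample SGD takes amortized time $O(md^{0.372})$ per step.
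\end{theorem}

Thus for $d=m$, a step of a tanh network costs $O(m^{1.372})$ with one hidden layer and $\Theta(m^2)$ with two. Our lower bounds concern exact computation. Section~\ref{sec:discussion} states what they leave open.

\section{Related Work}

\paragraph{Fast Training.}
Besides the works above, van den Brand et al.~\cite{bpsw21} give second-order iterations in near-linear time. The algorithm of Song and Yue takes $b^2\cdot o(m)\cdot n$ time per iteration, for batch size $b$ and $n$ samples. Grouping consecutive steps through their Gram matrix, as we do in Section~\ref{sec:algorithm}, appears in communication-avoiding SGD~\cite{dd20} and in the chunkwise delta rule~\cite{ywz24}.

\paragraph{Lower Bounds for Neural Networks.}
Under the Strong Exponential Time Hypothesis, there are lower bounds for computing a gradient~\cite{bis17} and for detecting firing neurons~\cite{als23}. The closest result to ours is due to Saha, Xu, Ye and Yu~\cite{sxyy26}; see also~\cite{tra26}. In circuits with exponential gates, they show that evaluating a transformer is essentially as hard as one matrix product per attention head. Their reduction uses independent inputs for different heads. In training, all iterations are functions of the same initial weights. We know of no earlier unconditional bound of order (iterations)$\times$(weights) for algorithms that see the whole training sequence.

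\paragraph{Algebraic and Analytic Complexity.}
Winograd~\cite{win70} showed that a matrix-vector product takes $\Omega(m^2)$ multiplications even after the matrix is preprocessed. That does not settle our question, because an algorithm for SGD need not form these products, or form them in order. Lower bounds with irrational gates appear in~\cite{sy76,gv94}.

We borrow three ideas. Hong and Kung~\cite{hk81} cut a computation into blocks. Abelson~\cite{abe80} measures smooth information by the rank of derivatives. Differential algebra is the classical tool for proving that a function cannot be expressed through others~\cite{ost20,ax71}. Our separation lemma is in the spirit of the theorem that a separately algebraic function is algebraic~\cite{bm48}.

\paragraph{Roadmap.}
Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the model. Section~\ref{sec:fields} introduces our measure of progress. Section~\ref{sec:algorithm} gives the algorithm for the first layer. Section~\ref{sec:complexity} presents the lower bounds, and Section~\ref{sec:discussion} discusses their scope.

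\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $\odot$ for the entrywise product, and $\omega$ for the exponent of matrix multiplication. Scalar functions act entrywise on vectors. We call $\psi:\R\to\R$ \emph{transcendental} if it is real analytic and no nonzero polynomial $Q$ satisfies $Q(s,\psi(s))\equiv0$. If $\psi'$ is transcendental, so is $\psi$. A field \emph{contains} a vector if it contains its entries. A derivation \emph{kills} a set if it maps each member to zero.

\section{Problem Formulation}\label{sec:problem}

The weights are $\theta=(W_1,\dots,W_L,a)\in\R^P$, where $W_1\in\R^{m\times d}$, $W_2,\dots,W_L\in\R^{m\times m}$ and $a\in\R^m$. Sample $k\in[n]$ has an input $x_k\in\R^d$ and a loss $\Ls_k:\R\to\R$, for example $\Ls_k(s)=\frac12(s-y_k)^2$. The forward pass is
\[
h_0^k=x_k,\qquad z_\ell^k=W_\ell h_{\ell-1}^k,\qquad h_\ell^k=\sigma(z_\ell^k),\qquad f(\theta,x_k)=a^\top h_L^k .
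\]
Normalizing factors such as $1/\sqrt m$ can be absorbed into $\sigma$.

\paragraph{Stochastic Gradient Descent.}
The backward pass is
\[
g_L^k=\Ls_k'(f(\theta,x_k))\cdot a\odot\sigma'(z_L^k),\qquad
g_\ell^k=\sigma'(z_\ell^k)\odot W_{\ell+1}^\top g_{\ell+1}^k .
\]
Fix batches $S_0,\dots,S_T\subseteq[n]$. Step $t$ turns $\theta(t)$ into $\theta(t+1)$ by
\[
W_\ell\gets W_\ell-\eta\sum_{k\in S_t}g_\ell^k(h_{\ell-1}^k)^\top,\qquad
a\gets a-\eta\sum_{k\in S_t}\Ls_k'(f(\theta,x_k))\,h_L^k .
\]
Fix any $k_t\in S_t$ and put $u_t=f(\theta(t),x_{k_t})$. The task is to compute the single number $u_T$ from the input $\theta(0)$.

\begin{assumption}\label{ass}
We assume the following.
\begin{enumerate}
\item $\sigma'$ is transcendental, and each $\Ls_k$ is analytic and nonconstant.
\item The inputs are nonzero, and no two are parallel or orthogonal.
\item $L\ge2$, $m\ge4$ and $1\le|S_t|\le m/4$.
\item $\eta>0$, and for no $S\subseteq[n]$ is $1/\eta$ an eigenvalue of the Hessian of $\sum_{k\in S}\Ls_k(f(\theta,x_k))$ at $\theta=0$.
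\end{enumerate}
\end{assumption}

Part 1 holds for tanh, sigmoid, softplus, GELU and SiLU. In each case $\sigma''$ is nonzero and decays faster than every power, which no algebraic function does. Part 2 holds for the Kronecker inputs $x_k=\vect(\bar x_k\bar x_k^\top)$ of~\cite{sy23} whenever it holds for the $\bar x_k$. Part 4 excludes finitely many step sizes. It excludes none if $\sigma(0)=0$, since then $f=O(\|\theta\|^3)$.

\paragraph{Model of Computation.}
We charge only for operations on real numbers.

\begin{definition}[Smooth circuit]
A smooth circuit is a sequence of gates. Each gate applies a $C^\infty$ function, defined on an open subset of $\R^2$, to two values that are inputs or earlier gates. One value is designated as the output. An \emph{$(r,N)$-schedule} cuts the sequence into $N$ consecutive, possibly empty blocks, each of which uses at most $r$ values from outside itself.
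\end{definition}

\begin{definition}[Real machine]
A real machine has a countable library of such gates, which may depend on everything except $\theta(0)$. An operation applies a gate to two stored numbers. The rule that selects the next operation is unrestricted and free.
\end{definition}

Constants are gates, so all preprocessing of the data and the batch order is free. Comparisons, rounding, indirect addressing and random bits only affect which operation is selected. The model therefore includes the real RAM, with search trees, hashing, fast matrix multiplication and any countable collection of smooth special functions.

\section{Closed Fields and Fresh Neurons}\label{sec:fields}

We describe what an algorithm knows by a field of functions of $\theta(0)$. After each block, we give it every function of the values that the block read, and then close under derivatives and algebraic operations. We will show that a block reading at most $m(m-2)/4$ values still advances by at most one layer.

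Fix a point $\theta^*\in\R^P$. Let $\K$ be the fraction field of the ring of formal power series in $\theta(0)-\theta^*$. We identify a smooth function with its Taylor series at $\theta^*$. A \emph{vector field over} a subfield $F\subseteq\K$ is a derivation $D=\sum_iv_i\,\partial/\partial\theta_i(0)$ with all $v_i\in F$.

\begin{definition}[Closed field]
A subfield $F\subseteq\K$ is \emph{closed} if it contains $\R(\theta(0))$, is preserved by all partial derivatives, and contains every element of $\K$ that is algebraic over it. For a finite set $c\subset F$, define:
\begin{itemize}
\item $M(c)$, the field of elements of $\K$ whose gradient lies in the $\K$-span of the gradients of $c$;
\item $F[c]$, the field of elements of $\K$ that are algebraic over the field generated by $F$ and $M(c)$;
\item $\D_F(c)$, the $F$-vector space of vector fields over $F$ that kill $c$.
\end{itemize}
\end{definition}

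By the chain rule, $M(c)$ contains every smooth function of power series in $M(c)$. In particular, if a block uses only the outside values $c$, all its gates lie in $M(c)$.

\begin{lemma}\label{lem:closed}
Let $F$ be closed and $c\subset F$ finite. Then $F[c]$ is closed. Moreover, $\D_F(c)$ has a basis of commuting vector fields whose common kernel is $M(c)$.
\end{lemma}

The proof is in Appendix~\ref{app:tools}. The next lemma is our main tool. The function $e^{w+h}$ factors into a function of $w$ and a function of $h$. The lemma says that no algebraic separation of this kind exists for $\psi(w_1h_1+w_2h_2)$, whatever the transcendental function $\psi$.

\begin{lemma}[Separation lemma]\label{lem:sep}
Let $F$ be closed, $c\subset F$ finite, $\psi$ transcendental and $z$ a power series. If $z$ and $\psi(z)$ both lie in $F[c]$, then the $F$-linear map $D\mapsto Dz$ from $\D_F(c)$ to $\K$ has rank at most one.
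\end{lemma}

The proof is in Appendix~\ref{app:sep}.

\begin{definition}[Fresh family]
Power series $z_1,\dots,z_p$ are \emph{fresh} over $F$ if $\psi(z_1),\dots,\psi(z_p)$ are algebraically independent over $F$ for every transcendental $\psi$.
\end{definition}

\begin{corollary}\label{cor:fresh}
Let $F$ be closed and let $z_1,\dots,z_p\in F[c]$ be power series. Suppose that for each $i$ there is a finite set $c_i$ with $c\subseteq c_i\subset F$ such that
\begin{enumerate}
\item $z_1,\dots,z_{i-1}\in M(c_i)$, and
\item $D\mapsto Dz_i$ has rank at least two on $\D_F(c_i)$.
\end{enumerate}
Then $z_1,\dots,z_p$ are fresh over $F[c]$.
\end{corollary}

\begin{proof}
The closed field $F[c_i]$ contains $F[c]$ and $\psi(z_1),\dots,\psi(z_{i-1})$. By Lemma~\ref{lem:sep} it does not contain $\psi(z_i)$, so $\psi(z_i)$ is transcendental over it.
\end{proof}

\section{Efficient SGD Algorithm for the First Layer}\label{sec:algorithm}

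The inputs of the first layer are known in advance, so its products can be grouped. In this section the batch size is one, and $\sigma$, $\sigma'$ and $\Ls_k'$ are arbitrary functions evaluated at unit cost. This includes the shifted ReLU of~\cite{sy23}.

\begin{algorithm}[ht]
\caption{$B$ consecutive SGD steps on the columns of $X\in\R^{d\times B}$}\label{alg}
\begin{algorithmic}[1]
\State $Z\gets W_1X$, \ $G\gets X^\top X$
\State \Call{Solve}{$[B]$}
\State $W_1\gets W_1-\eta\,\Gamma X^\top$
\Procedure{Solve}{$J$}
\If{$J=\{t\}$}
\State Run one step from $z_1=Z_{:,t}$, update $W_2,\dots,W_L,a$, and set $\Gamma_{:,t}\gets g_1$
\Else
\State Split $J$ into its first half $J_1$ and its second half $J_2$
\State \Call{Solve}{$J_1$}
\State $Z_{:,J_2}\gets Z_{:,J_2}-\eta\,\Gamma_{:,J_1}G_{J_1,J_2}$
\State \Call{Solve}{$J_2$}
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
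Let $L\ge1$ and $\omega<\omega'\le3$. For $T\ge d$, exact SGD runs in amortized time
\[
O\big((L-1)m^2+md\min(m,d)^{\omega'-3}\big)
\]
per step. If each input is given as a Kronecker product of two vectors in $\R^{\sqrt d}$, the second term may be replaced by $md^{(\omega'-1)/2}$.
\end{theorem}

\begin{proof}
Within a group of $B$ steps, $z_1(t)=W_1X_{:,t}-\eta\sum_{s<t}g_1(s)G_{s,t}$. Algorithm~\ref{alg} subtracts each term exactly once before step $t$, so it is correct.

Let $B$ be the largest power of two not exceeding $\min(m,d)$. The three products outside the recursion cost $O(mdB^{\omega'-2})$. Those inside satisfy $C(B)=2C(B/2)+O(mB^{\omega'-1})$, so $C(B)=O(mB^{\omega'-1})$. Dividing by $B$ gives the first bound.

For inputs $\vect(\alpha_t\beta_t^\top)$, take $B=\Theta(\sqrt d)$ and collect the factors as the columns of $A_1$ and $A_2$. Reshape row $i$ of $W_1$ into a square matrix $U_i$. As in~\cite{sy23}, row $i$ of $Z$ is the diagonal of $A_1^\top U_iA_2$. The update of $U_i$ is $-\eta A_1\diag(\Gamma_{i,:})A_2^\top$, and $G=(A_1^\top A_1)\odot(A_2^\top A_2)$. These cost $O(mB^{\omega'})$ in total, and the recursion costs $O(mB^2)$.
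\end{proof}

One may take $\omega'=2.372$ by~\cite{vxxz24}, or any $\omega'>9/4$ by the recent preprint~\cite{ope26}.

\section{Complexity Analysis}\label{sec:complexity}

Section~\ref{sec:prelim} shows how slowly a closed field advances through the network. Section~\ref{sec:theorem} derives the lower bounds.

\subsection{Preliminary for Complexity Analysis}\label{sec:prelim}

Let Assumption~\ref{ass} hold, and suppose that every map $\theta(0)\mapsto\theta(t)$ with $t\le T$ has invertible Jacobian at $\theta^*$. Then $\theta(t)$ is a coordinate system, and a nonzero analytic function of $\theta(t)$ is nonzero in $\K$. If a closed field contains $\theta(t)$, it contains the inverse Jacobian. So the partial derivatives with respect to $\theta(t)$ are vector fields over that field.

A nonzero analytic function of a nonconstant power series is nonzero. By induction on $\ell$, the entries of $z_\ell^k$ are therefore nonconstant, and those of $h_\ell^k$ and $\sigma'(z_\ell^k)$ are nonzero. Likewise $\Ls_k'(f(\theta(t),x_k))\ne0$.

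\begin{definition}
A closed field $F$ \emph{stops at} $(t,\ell)$ if the following hold, with all quantities taken at time $t$.
\begin{enumerate}
\item $F$ contains $\theta(t)$. For each $k\in S_t$, it contains $z_j^k$ for $j\le\ell$, and $h_j^k$ and $\sigma'(z_j^k)$ for $1\le j<\ell$.
\item At least $m/2$ entries of $z_\ell^{k_t}$ form a fresh family over $F$.
\end{enumerate}
\end{definition}

\begin{lemma}[Forward computation]\label{lem:forward}
Let $F$ stop at $(t,\ell)$ with $\ell<L$, and let $c\subset F$ satisfy $|c|\le m(m-2)/4$. Then some closed field containing $F[c]$ stops at $(t,\ell+1)$.
\end{lemma}

\begin{proof}
Let $c'$ consist of $c$ and the entries of $z_\ell^k$ for all $k\in S_t$. Then $h_\ell^k$ and $\sigma'(z_\ell^k)$ lie in $M(c')$, so $F[c']$ satisfies the first condition for $(t,\ell+1)$.

Write $W=W_{\ell+1}(t)$, $h=h_\ell^{k_t}$ and $z=Wh$. Let $I$ index the fresh entries of $z_\ell^{k_t}$. Then the $h_j$ with $j\in I$ are linearly independent over $F$. Let $\mathcal V_0$ be the space of vector fields
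\[
D=\sum_{i\in[m],\,j\in I}U_{ij}\frac{\partial}{\partial W_{ij}},\qquad U_{ij}\in F,
\]
that kill $c$. Its dimension is at least $m|I|-|c|$. No $z_\ell^k$ depends on $W$, so these fields kill $c'$, and $Dz_i=\sum_{j\in I}U_{ij}h_j$.

Let $\mathcal V_i\subseteq\mathcal V_0$ be the subspace on which the first $i$ rows of $U$ vanish. On $\mathcal V_{i-1}$, the map $D\mapsto Dz_i$ has kernel $\mathcal V_i$. Its rank $r_i$ is at most $|I|$, and $\sum_ir_i=\dim\mathcal V_0$. If $e$ indices have $r_i\le1$, then
\[
m|I|-|c|\le e+(m-e)|I|,\qquad\text{so}\qquad e\le\frac{|c|}{|I|-1}\le\frac m2 .
\]
For each index with $r_i\ge2$, let $c_i$ consist of $c'$ and the first $i-1$ rows of $W$. Then $z_1,\dots,z_{i-1}\in M(c_i)$ and $\mathcal V_{i-1}\subseteq\D_F(c_i)$. By Corollary~\ref{cor:fresh}, these entries $z_i$ are fresh over $F[c']$.
\end{proof}

The next lemma carries freshness from the top of one iteration to the bottom of the next.

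\begin{lemma}[Backward computation]\label{lem:backward}
If $F$ stops at $(t,L)$ with $t<T$, then some closed field containing $F$ stops at $(t+1,1)$.
\end{lemma}

\begin{proof}
Unmarked quantities are taken at time $t$, and $b=|S_t|$. Let $c$ consist of all weights outside $W_2$ and all entries of $z_\ell^k$ for $\ell\le L$ and $k\in S_t$. Then $M(c)$ contains every $h_\ell^k$, $\sigma'(z_\ell^k)$ and $\Ls_k'(f(\theta,x_k))$, as well as $g_\ell^k$ for $\ell\ge2$. Hence $F[c]$ contains $\theta(t+1)$ and the first-layer preactivations at time $t+1$.

Put $x'=x_{k_{t+1}}$ and $z'=W_1(t+1)x'$. The update rule gives
\begin{equation}\label{eq:next}
z'_i=(W_1x')_i+\sum_{j=1}^m(W_2)_{ji}\,\gamma_{ij},\qquad
\gamma_{ij}=-\eta\sum_{k\in S_t}\sigma'(z_{1,i}^k)\,\langle x_k,x'\rangle\,g_{2,j}^k\in M(c).
\end{equation}
Call $i$ \emph{bad} if $\gamma_{i1},\dots,\gamma_{im}$ span a space of dimension at most one over $F$.

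\emph{Fewer than $b$ indices are bad.} The functions $w\mapsto\sigma'(\langle w,x_k\rangle)$, $k\in S_t$, are linearly independent over $\R$. To isolate $k$ in a linear relation, differentiate once for each $k'\ne k$, in a direction orthogonal to $x_{k'}$ but not to $x_k$. This removes the other terms, and $\sigma^{(b)}\not\equiv0$. The rows of $W_1$ are independent coordinates, so any $b$ rows of the matrix $(\sigma'(z_{1,i}^k))_{i,k}$ form an invertible matrix. Its entries lie in $F$ because $L\ge2$.

Suppose that $b$ indices are bad. Inverting their matrix in~\eqref{eq:next} shows that all the elements $\langle x_k,x'\rangle g_{2,j}^k$ lie in one $F$-space of dimension at most $b$. Take $k=k_t$, and recall that $\langle x_k,x'\rangle\ne0$. The vector $g_2^k$ is the image of $g_L^k$ under an invertible matrix over $F$. So the entries
\[
g_{L,j}^k=\Ls_k'(f(\theta,x_k))\,a_j\,\sigma'(z_{L,j}^k)
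\]
span a space of dimension at most $b\le m/4$. By freshness, at least $m/2$ of them are linearly independent over $F$. This is a contradiction.

\emph{Most other indices are fresh.} Let $H\in F^{m\times b}$ have columns $h_1^k$. Let $J\subseteq[m]$ index a basis of its rows, so $|J|\le b$. Let $I'$ be the set of indices outside $J$ that are not bad. Then $|I'|\ge m-2b\ge m/2$.

For $i\in I'$, let $c_i$ consist of $c$ and the columns of $W_2$ indexed by $I'\setminus\{i\}$. By~\eqref{eq:next}, $z'_{i'}\in M(c_i)$ for every other $i'\in I'$. Choose $\xi\in F^m$ supported on $J\cup\{i\}$, with $\xi_i=1$ and $\xi^\top H=0$. For $j\in[m]$, put
\[
D_j=\sum_{p=1}^m\xi_p\frac{\partial}{\partial(W_2)_{jp}} .
\]
This field kills every $z_1^k$, every $z_2^k$ and all weights outside $W_2$, and therefore kills $c$. By the support of $\xi$, it kills $c_i$. Finally $D_jz'_i=\gamma_{ij}$. Since $i$ is not bad, $D\mapsto Dz'_i$ has rank at least two on $\D_F(c_i)$. By Corollary~\ref{cor:fresh}, $(z'_i)_{i\in I'}$ is fresh over $F[c]$.
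\end{proof}

\subsection{Complexity Theorem}\label{sec:theorem}

Put $\mu=\lfloor m(m-2)/8\rfloor$.

\begin{theorem}[Formal version of Theorem~\ref{thm:main_inf}]\label{thm:main}
Let Assumption~\ref{ass} hold. Suppose that a smooth circuit outputs $u_T$ for a set of inputs $\theta(0)$ of positive Lebesgue measure. Then every $(2\mu,N)$-schedule of the circuit has $N>(T+1)(L-1)$. In particular, the circuit has more than $(T+1)(L-1)\mu$ gates.
\end{theorem}

\begin{proof}
By Part 4 of Assumption~\ref{ass}, the Jacobian determinant of each SGD step is a nonzero analytic function. By induction, the same holds for $\theta(0)\mapsto\theta(t)$, since such a map has an image with nonempty interior. By Fact~\ref{fact:flat}, we can choose $\theta^*$ at which all these Jacobians are invertible and the output has the same Taylor series as $u_T$.

Let $F_0$ be the field of elements algebraic over $\R(\theta(0))$. The entries of $W_1(0)x_{k_0}$ are independent linear forms, so $F_0$ stops at $(0,1)$ by Fact~\ref{fact:start}.

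Suppose that $N\le(T+1)(L-1)$, and add empty blocks until equality holds. Process the blocks in order, keeping a closed field that contains all earlier gates. The outside values $c$ of the next block lie in this field, and $|c|\le m(m-2)/4$. Lemma~\ref{lem:forward} absorbs the block and advances one layer. Whenever we reach $(t,L)$ with $t<T$, Lemma~\ref{lem:backward} takes us to $(t+1,1)$.

We end with a field $F$ that stops at $(T,L)$ and contains every gate. So it contains $u_T$. It then contains
\[
\frac{\partial u_T}{\partial a_j(T)}=\sigma\big(z_{L,j}^{k_T}\big)
\]
for every $j$, which contradicts freshness.

For the last statement, a block of $\mu$ gates uses at most $2\mu$ outside values.
\end{proof}

\begin{corollary}\label{cor:machine}
Let Assumption~\ref{ass} hold and fix a real machine. For almost every $\theta(0)$, and hence almost surely under Gaussian initialization, every run that outputs $u_T$ performs more than $(T+1)(L-1)\mu$ operations. If operands must lie in an initially empty fast memory of at most $\mu$ numbers, the run also performs more than $(T+1)(L-1)\mu$ loads.
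\end{corollary}

\begin{proof}
The operations of a run form a circuit over the library. Suppose that the run violates either bound. Cut it into periods of at most $\mu$ operations, or of at most $\mu$ loads. A period of the second kind uses at most $2\mu$ outside values: those in fast memory when it begins, and those it loads. In both cases we obtain a $(2\mu,(T+1)(L-1))$-schedule. By Theorem~\ref{thm:main}, such a circuit is correct only on a null set. There are countably many circuits over the library.
\end{proof}

The same argument applies to inference in a recurrent network.

\begin{corollary}
Let $\sigma$ be transcendental, $m\ge8$, $T\ge1$ and $z(t+1)=W\sigma(z(t))$ with $W\in\R^{m\times m}$. A smooth circuit that computes the vector $z(T)$ from $(W,z(0))$ on a set of positive measure has more than $(T-1)\lfloor m(m-6)/8\rfloor$ gates.
\end{corollary}

\begin{proof}
Take $(W,z(0))$ as the input variables. Keep a closed field that contains $z(t)$ and over which half of its entries are fresh. The proof of Lemma~\ref{lem:forward} applies if we also require $\mathcal V_0$ to kill $z(t)$. This adds $m$ constraints, so each step absorbs a block with $m(m-6)/4$ outside values. If $T-1$ blocks sufficed, the final field would contain $W^{-1}z(T)=\sigma(z(T-1))$, a contradiction.
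\end{proof}

For ReLU, each step creates only one transcendental quantity, the derivative of the loss. Appendix~\ref{app:relu} shows that $O(\log m)$ consecutive steps still combine these quantities with $\Omega(m^2)$ independent functions of the weights. This gives the following theorem.

\begin{theorem}\label{thm:relu}
There is an absolute constant $C$ such that the following holds. Let $L=2$, $\sigma(s)=\max\{s,0\}$, $\eta>0$, $m\ge C$ and $n,T\ge C\log m$. Let the inputs be linearly independent and pairwise non-orthogonal. Let each $\Ls_k'$ be transcendental, as for the logistic loss. Let $S_t=\{k_t\}$, with the $k_t$ independent and uniform in $[n]$.

There is a nonempty open set $\mathcal U\subset\R^P$ such that, with probability $1-e^{-\Omega(T/\log m)}$ over the samples, every smooth circuit that outputs $u_T$ on a subset of $\mathcal U$ of positive measure has $\Omega(Tm^2/\log m)$ gates. The same bound holds for the operations of a real machine at almost every point of $\mathcal U$.
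\end{theorem}

\section{Discussion and Conclusion}\label{sec:discussion}

Under Assumption~\ref{ass}, exact SGD can save work in the first layer, whose inputs are known in advance. Each later layer costs $\Omega(m^2)$ in every iteration, whether or not the data have Kronecker structure. Freezing the lower layers, as in~\cite{szz24}, makes the inputs of a later layer known in advance and so escapes the bound.

Some regularity of the gates is necessary. By Kolmogorov's superposition theorem~\cite{kol57}, $O(P^2)$ continuous gates compute $u_T$ on a cube, however large $T$ is.

The main limitation is exactness. For a finite library there are finitely many circuits below the bound, so at almost every input their errors are bounded away from zero. We have no useful estimate of this gap. The results therefore do not rule out faster algorithms at a prescribed finite precision. They also do not cover other optimizers, or algorithms that only sample from the law of the output.

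We leave open ReLU with squared loss, batches larger than $m/4$, and the logarithmic factor in Theorem~\ref{thm:relu}.

\section*{Impact Statement}

The results are mathematical limits on training algorithms, and we foresee no direct societal risk from them.

\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
Appendix~\ref{app:tools} collects basic tools. Appendix~\ref{app:sep} proves the separation lemma. Appendix~\ref{app:relu} proves Theorem~\ref{thm:relu}.

\section{Tools}\label{app:tools}

We use the following standard facts about a field extension $E\supseteq A$ in characteristic zero.
\begin{itemize}
\item A derivation extends uniquely to an algebraic extension. In particular, a transcendence basis of $E$ over $A$ defines partial derivatives on $E$ that kill $A$.
\item (Jacobian criterion.) Elements of $E$ are algebraically independent over $A$ if and only if their vectors of partial derivatives are linearly independent over $E$.
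\end{itemize}

\begin{fact}\label{fact:flat}
If a smooth function vanishes on a measurable set, then its Taylor series vanishes at almost every point of that set.
\end{fact}

\begin{proof}
For smooth $\varphi$, the set $\{\varphi=0,\ \nabla\varphi\ne0\}$ is a hypersurface and has measure zero. Apply this to the function and to each of its countably many derivatives.
\end{proof}

\begin{fact}\label{fact:start}
Let $F_0\subset\K$ be the closed field of elements algebraic over $\R(\theta(0))$. If polynomials $y_1,\dots,y_P$ generate the field $\R(\theta(0))$, then they are fresh over $F_0$.
\end{fact}

\begin{proof}
Otherwise a nonzero polynomial $R$ satisfies $R(y,\psi(y))=0$ near $\theta^*$. The Jacobian determinant of $y$ is not identically zero, so this identity holds on an open set of values $y\in\R^P$. But the functions $s^i\psi(s)^j$ are linearly independent on every interval, and so are their products in separate variables.
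\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Choose $\xi_1,\dots,\xi_r\in c$ whose gradients form a basis for the span of the gradients of $c$. Complete them, using coordinates of $\theta(0)$, to elements $\xi_1,\dots,\xi_P$ with independent gradients. Their Jacobian is an invertible matrix over $F$, so the dual fields $\partial/\partial\xi_i$ form a basis of the vector fields over $F$. They commute, because each commutator is a vector field that kills every $\xi_j$.

The fields with $i>r$ form a basis of $\D_F(c)$, and their common kernel is $M(c)$. By commutativity, every $\partial/\partial\xi_i$ preserves $M(c)$. Hence every vector field over $F$ preserves the field generated by $F$ and $M(c)$. Differentiating minimal polynomials shows that it also preserves $F[c]$. The other two conditions for closedness hold by definition.
\end{proof}

\section{Proof of the Separation Lemma}\label{app:sep}

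Put $E=F[c]$ and $v=\psi(z)$, and suppose that the rank is at least two. By Lemma~\ref{lem:closed}, there are commuting $D_1,D_2\in\D_F(c)$ with $D_2z\ne0$ and
\[
\lambda:=D_1z/D_2z\in E\setminus F .
\]
We will deduce that $\psi$ is algebraic. The idea is to vary one generator of $E$ over $F$. This moves $(z,v)$ along an algebraic curve, and $\lambda\notin F$ forces enough such curves to make the graph of $\psi$ algebraic.

\paragraph{Step 1: A third derivation.}
Choose a transcendence basis $\mathcal B\subseteq M(c)$ of $E$ over $F$. Since $F$ is closed, $\lambda$ is transcendental over $F$. So for some $\beta\in\mathcal B$, the partial derivative $\delta=\partial/\partial\beta$ on $E$ satisfies $\delta\lambda\ne0$. This derivation kills $F$, so it is not a vector field.

For $i=1,2$, the commutator $[\delta,D_i]$ kills $F$, because $D_iF\subseteq F$. It kills $\mathcal B$, because $D_i$ kills $\mathcal B$ and $\delta\mathcal B\subseteq\{0,1\}$. Hence it vanishes on $E$.

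\paragraph{Step 2: Commuting directions.}
Define derivations of $E$ by
\[
X=D_1-\lambda D_2,\qquad Y=(D_2z)^{-1}D_2,\qquad Z=\delta-(\delta z)Y .
\]
Then $Xz=0$, $Yz=1$ and $Zz=0$. The commutator of any two of them is a multiple of $D_2$ and kills $z$. Therefore $X$, $Y$ and $Z$ commute.

The subfield $A=\{e\in E:Xe=0\}$ is thus preserved by $Y$ and $Z$. Since $X$ and $Y$ are vector fields, the chain rule gives $v\in A$ and $Y^iv=\psi^{(i)}(z)$. Applying $\delta$ to $Xz=0$ gives
\[
X(\delta z)=(\delta\lambda)\,D_2z\ne0 .
\]
The derivation $X$ kills every element algebraic over $A$. Hence $\delta z$ is transcendental over $A$.

\paragraph{Step 3: A Taylor expansion.}
Define the ring homomorphism $\tau:E\to E[[\eps]]$ by $\tau e=\sum_{j\ge0}(\delta^je)\eps^j/j!$. It fixes $F$ and $\mathcal B\setminus\{\beta\}$, and sends $\beta$ to $\beta+\eps$. Since $E$ is algebraic over $F(\mathcal B)$, every $\tau e$ is algebraic over $E(\eps)$. Put
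\[
\Delta=\tau z-z=(\delta z)\eps+\cdots,\qquad
\Psi(s,\eps)=\sum_{i,j\ge0}(Y^iZ^jv)\frac{s^i\eps^j}{i!\,j!}\in A[[s,\eps]].
\]
We claim that
\begin{equation}\label{eq:taylor}
\tau v=\Psi(\Delta,\eps).
\end{equation}
Let $\Lambda=\mathrm d/\mathrm d\eps-\delta$, where $\delta$ acts on coefficients. Then $\Lambda(\tau e)=0$ for all $e$, and $\Lambda\Delta=\delta z$. Since $\delta=Z+(\delta z)Y$, applying $\delta$ to the coefficients of $\Psi$ gives $\Psi_\eps+(\delta z)\Psi_s$. So
\[
\Lambda\big(\Psi(\Delta,\eps)\big)=\Psi_s\cdot\Lambda\Delta+\Psi_\eps-\big(\Psi_\eps+(\delta z)\Psi_s\big)=0,
\]
with $\Psi_s$ and $\Psi_\eps$ evaluated at $(\Delta,\eps)$. A series killed by $\Lambda$ is determined by its constant term. Both sides of~\eqref{eq:taylor} have constant term $v$, which proves the claim.

\paragraph{Step 4: An algebraic relation.}
The field $N=E(\eps,\Delta,\tau v)\subseteq E((\eps))$ is algebraic over $E(\eps)$. So a transcendence basis of $E$ over $A$ is also a transcendence basis of $N$ over $A(\eps)$. Let $\nu$ be one of its partial derivatives on $E$. Acting on coefficients, $\nu$ is a derivation of $E((\eps))$ that kills $A(\eps)$. By uniqueness, it restricts to the corresponding partial derivative on $N$.

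The coefficients of $\Psi$ lie in $A$, so~\eqref{eq:taylor} gives
\[
\nu(\tau v)=\Psi_s(\Delta,\eps)\cdot\nu\Delta .
\]
The factor $\Psi_s(\Delta,\eps)$ does not depend on $\nu$. By the Jacobian criterion, $\Delta$ and $\tau v$ are algebraically dependent over $A(\eps)$. Choose a nonzero polynomial $Q$ over $A$, not divisible by $\eps$, with $Q(\eps,\Delta,\tau v)=0$.

The series $R(s,\eps)=Q(\eps,s,\Psi(s,\eps))\in A[[s,\eps]]$ satisfies $R(\Delta,\eps)=0$. If $R\ne0$, its lowest homogeneous part $R_{\min}$ satisfies $R_{\min}(\delta z,1)=0$. This contradicts the transcendence of $\delta z$ over $A$. So $R=0$, and setting $\eps=0$ gives
\begin{equation}\label{eq:alg}
Q\Big(0,\ s,\ \sum_{i\ge0}\psi^{(i)}(z)\frac{s^i}{i!}\Big)=0,\qquad Q(0,\cdot,\cdot)\ne0 .
\end{equation}

\paragraph{Step 5: The contradiction.}
Rewrite~\eqref{eq:alg} in powers of $z+s$. It says that finitely many of the functions $\chi(y)=y^p\psi(y)^q$ have expansions $\sum_i\chi^{(i)}(z)s^i/i!$ that are linearly dependent over $\K$. So their Wronskian $\mathrm{Wr}$ satisfies $\mathrm{Wr}(z)=0$.

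Since $\psi$ is transcendental, these analytic functions are linearly independent over $\R$. Hence $\mathrm{Wr}$ is a nonzero analytic function. The series $z$ is nonconstant because $D_2z\ne0$. Therefore $\mathrm{Wr}(z)\ne0$, a contradiction. \qed

\section{Proof of the Lower Bound for ReLU}\label{app:relu}

We write $V=W_1$ and $W=W_2$. Section~\ref{app:masks} fixes the firing patterns. Section~\ref{app:rank} bounds how much of the weights a few steps depend on. Section~\ref{app:progress} completes the proof.

\subsection{Fire Sets}\label{app:masks}

Let $q=\lfloor(m-1)/2\rfloor$, and let $G_1,G_2\subseteq[m-1]$ be disjoint sets of size $q$. We give each sample $k$ a fire set $R_k\subseteq[m]$ that contains $m$. The sample is \emph{full} if $R_k=[m]$, and has \emph{type} $e\in\{1,2\}$ if $R_k\subseteq G_e\cup\{m\}$. A sample of type $e$ \emph{separates} an ordered pair $(i,j)$ of distinct elements of $G_e$ if $i\in R_k$ and $j\notin R_k$.

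Choose among the three kinds uniformly, and for type $e$ choose a uniform subset of $G_e$. A sample is then full with probability $1/3$, and separates a given pair with probability $1/12$. Since $n\ge C\log m$, Hoeffding's inequality and a union bound give an assignment in which at least $n/20$ samples are full and each pair is separated by at least $n/20$ samples. Fix this assignment.

By linear independence, there is $V^\circ$ such that each $V^\circ x_k\in\{\pm1\}^m$ is positive exactly on $R_k$. Put $W^\circ=I-\frac1{2m}\mathbf 1\mathbf 1^\top$ and $a^\circ=\mathbf 1$. At this point $\theta^\circ$, the preactivations of both layers on $x_k$ are positive on $R_k$ and negative elsewhere. The signs persist on a ball of some radius $2r_0$ around $\theta^\circ$. By homogeneity they persist on the ball of radius $2\eps r_0$ around $\eps\theta^\circ$, for every $\eps>0$.

On that ball, an SGD step has length $O(\eps^2)$ and Jacobian $I+O(\eps)$ as $\eps\to0$. Take $\eps$ small, and let $\mathcal U$ be the open ball of radius $\eps r_0$ around $\eps\theta^\circ$. For every start in $\mathcal U$ and every sample order, the first $T$ iterates stay in the larger ball, and $\theta(0)\mapsto\theta(t)$ has invertible Jacobian.

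Let $\Pi_k$ be the coordinate projection onto $R_k$. Put $N_k=\Pi_kW\Pi_k$ and $p_k(\theta)=a^\top N_kVx_k$. On $\mathcal U$ we have
\begin{equation}\label{eq:reludyn}
u_t=p_{k_t}(\theta(t)),\qquad\rho_t:=-\eta\Ls_{k_t}'(u_t),\qquad
\theta(t+1)=\theta(t)+\rho_t\nabla p_{k_t}(\theta(t)).
\end{equation}

\subsection{The Rank of a Sample Sequence}\label{app:rank}

Let $(j_0,\dots,j_w)$ be a sequence of samples. Starting from $\theta$, apply the maps $\theta\mapsto\theta+r_s\nabla p_{j_s}(\theta)$ for $s=0,\dots,w-1$, where the $r_s$ are indeterminates. Then evaluate $p_{j_w}$. The result is a polynomial
\[
Q(\theta;r)=\sum_\alpha\beta_\alpha(\theta)\,r^\alpha .
\]
Define $\rank(j_0,\dots,j_w)$ as the transcendence degree over $\R$ of the polynomials $\beta_\alpha$. It equals the rank of their gradients. Restricting $\theta$ to an affine subspace cannot increase it.

\begin{claim}\label{cla:two}
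Every pair of samples satisfies $\rank(j_0,j_1)\ge3$.
\end{claim}

\begin{proof}
Let $x=x_{j_0}$. Set $a_m=y_1$ and $W_{mm}=y_2$, let row $m$ of $V$ be $y_3x^\top/\|x\|^2$, and set all other weights to zero. Then
\[
Q=\frac{\langle x,x_{j_1}\rangle}{\|x\|^2}\,(y_1+ry_2y_3)(y_2+ry_1y_3)(y_3+r\|x\|^2y_1y_2).
\]
The pairwise products of its three roots are nonzero constant multiples of $y_1^{-2}$, $y_2^{-2}$ and $y_3^{-2}$. So $y_1,y_2,y_3$ are algebraic over the coefficients.
\end{proof}

Let $K=\lceil20\ln(4m^2)\rceil$. Call a window of $4K$ consecutive samples \emph{rich} if its four quarters have the following properties. The first separates all ordered pairs in $G_1$. The second contains a full sample. The third separates all ordered pairs in $G_2$. The fourth contains a full sample. A random window is rich with probability at least $1-m^2e^{-K/20}\ge3/4$.

\begin{claim}\label{cla:rich}
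A rich window, truncated at a full sample of its fourth quarter, has rank at least $q^2$.
\end{claim}

\begin{proof}
Grade polynomials by their degree in $(a,V)$. Every term of $Q$ has degree at least two. The update of $W$ has degree two, so the degree-two part of $Q$ is obtained by holding $W$ fixed. A step on sample $k$ then acts on $(a,V)$ as $I+rA_k$, where
\[
A_k(a,V)=(N_kVx_k,\ N_k^\top a\,x_k^\top).
\]
For positions $s_1<\dots<s_e<w$, the coefficient of $r_{s_1}^2\cdots r_{s_e}^2$ in $Q$ therefore has degree-two part
\begin{equation}\label{eq:coef}
p_{j_w}\big(A_{j_{s_e}}\cdots A_{j_{s_1}}(a,V)\big).
\end{equation}

For $(i,j)\in G_1\times G_2$, select the following positions: the samples of type 1 in the first quarter whose fire set contains $i$; one full sample in the second quarter; and the samples of type 2 in the third quarter whose fire set contains $j$. Call the resulting coefficient $\beta_{ij}$.

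Now set $a=\mathbf 1$, and choose $V$ with $Vx_k=\mathbf 1$ for all $k$. Let $W$ equal
\[
\begin{pmatrix}I&Y\\Y^\top&I\end{pmatrix}
\]
on the coordinates $G_1\cup G_2$ and zero elsewhere, where $Y$ is a $q\times q$ matrix of variables. Every $N_k$ is now symmetric. For a sample of type $e$, it is the projection onto $R_k\cap G_e$.

By induction, applying the selected maps $A_k$ gives a pair $(\kappa y,\kappa'y\,x^\top)$. Here $x$ is the last selected input, $\kappa$ and $\kappa'$ are products of inner products of inputs, and $y$ is the result of applying the selected matrices $N_k$ to $\mathbf 1$. The first quarter leaves $y=e_i$. The full sample turns this into $We_i$. The third quarter leaves $Y_{ij}e_j$. Since $j_w$ is full and $W_{jj}=1$, the expression~\eqref{eq:coef} is a nonzero constant times $Y_{ij}^2$.

So the degree-two parts of the $q^2$ polynomials $\beta_{ij}$ are algebraically independent. The lowest homogeneous part of a relation among the $\beta_{ij}$ would be a relation among these parts. Hence the $\beta_{ij}$ are algebraically independent too.
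\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}\label{app:progress}

By Fact~\ref{fact:flat}, choose $\theta^*\in\mathcal U$ at which the output has the same Taylor series as $u_T$. Say that a closed field \emph{waits at} $t$ if it contains $\theta(t)$ but not $\rho_t$.

\begin{lemma}\label{lem:wait}
Let $F$ wait at $t<T$.
\begin{enumerate}
\item $F[\{u_t\}]$ waits at $t+1$.
\item Let $t+w\le T$ and $c\subset F$. If $|c|+w+1<\rank(k_t,\dots,k_{t+w})$, then some closed field containing $F[c]$ waits at $t+w$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} The field $F[\{u_t\}]$ contains $\rho_t$, and hence $\theta(t+1)$. Write $u_{t+1}=\sum_\alpha\beta_\alpha\rho_t^\alpha$ with $\beta_\alpha=\beta_\alpha(\theta(t))\in F$. Each $D\in\D_F(\{u_t\})$ kills $\rho_t$, so
\[
Du_{t+1}=\sum_\alpha(D\beta_\alpha)\rho_t^\alpha .
\]
The powers of $\rho_t$ are linearly independent over $F$. By Claim~\ref{cla:two}, the map $D\mapsto(D\beta_\alpha)_\alpha$ has rank at least three on all vector fields over $F$. So it has rank at least two on $\D_F(\{u_t\})$. Lemma~\ref{lem:sep} gives $\rho_{t+1}\notin F[\{u_t\}]$.

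\emph{Part 2.} Iterating Part 1 shows that $\rho_t,\dots,\rho_{t+w}$ are algebraically independent over $F$. Put $c'=c\cup\{u_t\}$ and $E=F[c']$. If $E$ misses one of these elements, then by~\eqref{eq:reludyn} it waits at the first such time, and Part 1 takes us to $t+w$.

Otherwise $E$ contains $u_{t+j}$ and $\rho_{t+j}$ for all $1\le j\le w$. By Lemma~\ref{lem:sep}, each map $D\mapsto Du_{t+j}$ has rank at most one on $\D_F(c')$. So the vector fields over $F$ that kill $c$ and $u_t,\dots,u_{t+w}$ form a subspace of codimension at most $|c|+w+1$. Each such $D$ kills $\rho=(\rho_t,\dots,\rho_{t+w-1})$. Taking the coefficients $\beta_\alpha$ for the sequence $(k_t,\dots,k_{t+w})$, we get
\[
0=Du_{t+w}=\sum_\alpha(D\beta_\alpha)\rho^\alpha .
\]
Algebraic independence forces $D\beta_\alpha=0$ for all $\alpha$. So the gradients of the $\beta_\alpha$ have rank at most $|c|+w+1$, contrary to the hypothesis.
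\end{proof}

Take $N_0=\lfloor T/(4K)\rfloor$ disjoint windows among the times $0,\dots,T-1$. By Hoeffding's inequality, at least half are rich with probability at least $1-e^{-N_0/8}$. On this event, suppose that the circuit has a $(q^2-4K-1,N)$-schedule with $N\le N_0/2$.

The polynomial $u_0$ has degree one in $a_m(0)$, so together with the other coordinates it generates $\R(\theta(0))$. By Fact~\ref{fact:start}, $F_0$ waits at $0$. For each block in turn, use Part 1 of Lemma~\ref{lem:wait} to reach the start of the next rich window. Then absorb the block by Part 2 and Claim~\ref{cla:rich}, noting that $w+1\le4K$. Finally use Part 1 to reach time $T-1$.

The resulting field contains $u_T$ and waits at $T-1$. But by Claim~\ref{cla:two}, $u_T$ is a nonconstant polynomial in $\rho_{T-1}$ with coefficients in this field. So $\rho_{T-1}$ is algebraic over the field and belongs to it, a contradiction.

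Hence the circuit has more than
\[
\lfloor N_0/2\rfloor\cdot\lfloor(q^2-4K-1)/2\rfloor=\Omega(Tm^2/\log m)
\]
gates. The statement for real machines follows as in Corollary~\ref{cor:machine}. \qed

\end{document}
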